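# A Sampling Theorem for Learning Continuous-Time Dynamics at Irregular Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector field of a differential equation usually has to be learned from states recorded at discrete times. Error bounds based on numerical integrators are informative only for small steps. We determine how long the steps may be when they are irregular. Consider $N$ exact states of one trajectory, separated by random steps of length at least $h$. Suppose that the field has $s$ bounded derivatives and solutions that are smooth in time, that the trajectory has dimension $D\ge2$, and that perturbations grow at rate at most $\lambda$. We show that the optimal error along the trajectory is $\min\{1,e^{\lambda h}N^{-s/(D-1)}\}$, up to arbitrarily small powers of $N$. The critical step size is therefore
$$h^\star=\frac{s}{D-1}\,\frac{\log N}{\lambda}.$$
Below it, every model in the class that passes through the data recovers the field. Above it, no estimator does, once the ambient dimension and the constants of the class are large enough. At any fixed step size and for $s\ge D-1$, states alone give the same rate as exact velocity measurements, up to logarithms.

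## 1 Introduction

Consider an ordinary differential equation (ODE)
$$\dot x(t)=f(x(t)),\qquad f:\mathbb R^d\to\mathbb R^d,$$
whose right-hand side is unknown. We want to learn $f$ from the states $x_n=x(t_n)$, $n=0,\dots,N$, of a single trajectory.

Ensinger et al. (2024) approach this task with Gaussian processes (GPs). They replace the flow by a multistep or Taylor integrator of order $P$, which makes the posterior explicit. For noiseless data they prove an error bound with an integrator term proportional to $\max_n(t_{n+1}-t_n)^{P+1}$. They also make two observations that this bound does not explain. Their Taylor models benefit from irregular steps, and their methods reach a limit when the steps become too large. We ask how far irregularity can take *any* method.

On a regular grid of width $h$, aliasing is an obstruction. Planar rotations with angular speeds $\pm2\pi j/h$, $j\in\mathbb N$, produce identical samples. Random steps remove this ambiguity, but nonlinear systems pose a second difficulty. Over one step, a small model error can grow by a factor $e^{\lambda h}$, so many different fields may connect the same states. This suggests that steps should be shorter than a few Lyapunov times $1/\lambda$.

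We show that the true limit grows like $\log N$ Lyapunov times, and we identify the constant. Our contributions are

- an error bound with no discretization term, which holds simultaneously for all fitted models and needs no ergodicity or mixing (Theorem 1);
- the critical step size, together with the optimal error exponent below it (Theorem 2);
- the optimal rate at a fixed step size, which is $N^{-s/D}$ up to logarithms for $C^s$ fields with $s\ge D-1$ (Theorem 3); and
- consequences for arbitrary ergodic systems and for GP models (Corollaries 1 and 2).

The constant is determined when solutions are smooth in time or when $s\le D-1$. In the remaining cases our bounds on it differ by a factor of less than $D/(D-1)$.

## 2 Technical Background

### 2.1 Smoothness in Space and Time

We write $\Phi^g_t$ for the flow of $g$, and $|\cdot|$ for Euclidean and operator norms. Fix integers $P\ge s\ge2$ and a bound $B\ge1$. The class $\mathcal F$ consists of all $g\in C^s(\mathbb R^d,\mathbb R^d)$ such that

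- the derivatives of $g$ of orders $0,\dots,s$ are bounded by $B$; and
- all solutions are $C^{P+1}$, with time derivatives of orders $1,\dots,P+1$ bounded by $B$.

These time derivatives are the Lie derivatives that appear in Taylor integrators, and Ensinger et al. also bound them separately. For $P=s$, the second condition follows from the first with a larger constant, so this case is the ordinary $C^s$ class. We also allow $P=\infty$, with a separate bound $B_l$ for each order $l$.

### 2.2 Dimension and Expansion

Fix $D>1$, $\lambda>0$ and $A\ge1$, and put $m=D-1$. We measure dimension through Poincaré sections.

A **section** is a subset $Z$ of the ball $\{|x|\le B\}$ that can be covered by $A\rho^{-m}$ balls of radius $\rho$, for every $0<\rho\le1$. A **model** is a pair $(g,Z)$ of a field $g\in\mathcal F$ and a section. A solution arc $X$ of $g$ is **regular** for this model if
$$X(t)\in\Phi^g_{[0,1]}(Z),\qquad |D\Phi^g_u(X(t))|\le Ae^{\lambda u},\tag{1}$$
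whenever $t\le t+u$ both lie in its domain.

The class $\mathcal S$ consists of all systems $(f,x_0)$ whose forward trajectory is regular for some model $(f,Z)$. The section is not known to the learner. Corollary 1 relates $D$ and $\lambda$ to the dimension and Lyapunov exponent of an invariant measure.

### 2.3 Irregular Sampling

Fix $b,h_0>0$ and let $h\ge h_0$. We set $t_0=0$ and draw the steps $h_n=t_{n+1}-t_n$ independently and uniformly from $[h,(1+b)h]$. Up to parametrization, this is the irregular grid of Ensinger et al. The data are $(t_n,x_n)_{n=0}^N$. As in their theory, the states are noiseless.

We measure accuracy along the whole trajectory, including the times between samples:
$$\ell_\varepsilon(g)=\frac1{t_N}\operatorname{Leb}\{t\in[0,t_N]:|g(x(t))-f(x(t))|>\varepsilon\}.$$

Positive constants $c,C$ may change from line to line. They depend on the fixed parameters, but never on $N,h,A$, the precision $\eta$ below, or the system.

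## 3 Method

**Main idea and setup.** We fit the exact flow. For a candidate $g$, consider the residual $\Phi^g_u(x_n)-x(t_n+u)$. Its dependence on $x_n$ and $g$ becomes exponentially sensitive as $u$ grows. Its derivatives *in the step size* $u$, however, stay bounded. If the residual is small at a random step size, then its $u$-derivative is typically small as well. That derivative is essentially $g-f$.

To use this for all candidates at once, we count the flows that can be distinguished at precision $\eta$. The logarithm of their number is at most about $\eta^{-\kappa}$, where
$$\kappa=\frac ms+\frac{(1-m/s)_+}{P+1}.\tag{2}$$
This is smaller than the exponent $D/s$ for the fields themselves, because integration smooths along trajectories.

### 3.1 Error Estimates for the Exact Flow

Fix $\beta\in(0,b]$ and call step $n$ **short** if $h_n\le(1+\beta)h$. Given $\eta>0$, a model **explains** step $n$ if it has a regular arc of duration $h_n$ whose endpoints lie within $\eta$ of $x_n$ and $x_{n+1}$. Let $U(g,Z)$ count the short steps that it does not explain.

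**Theorem 1 (Error bound).** *Let $P<\infty$. Put $\zeta=A(1+h)e^{(1+\beta)\lambda h}\eta$ and assume*
$$A(1+h)(\zeta+\eta^{1/3})\le c\tag{3}$$
*for a sufficiently small constant $c$. Let $f\in\mathcal F$, $x_0\in\mathbb R^d$ and $\xi>0$. On an event of probability at least $1-e^{-\xi}$, all models $(g,Z)$ satisfy*
$$\ell_\varepsilon(g)\le\frac CN\Big(U(g,Z)+A\eta^{-\kappa}\log^{2+\kappa}\frac1\eta+\xi\Big),\qquad\varepsilon=C\zeta^{P/(P+1)}.\tag{4}$$
*There is also an estimator $\hat f$, with finitely many values in $\mathcal F$, that satisfies (4) on this event with $U$ replaced by its minimum over all models.*

The only assumption on the true system is smoothness. Dimension and expansion enter through the fitted model and can be checked on that model.

### 3.2 The Critical Step Size

Call $g$ an **interpolant** if $(g,x_0)\in\mathcal S$ and $\Phi^g_{t_n}(x_0)=x_n$ for all $n\le N$. For $P=\infty$ we read $P/(P+1)=1$ and $\kappa=m/s$.

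**Theorem 2 (Sampling theorem).** *Let $h=\alpha\log N$ with $\alpha>0$, and let $\gamma\ge0$.*

*(a) Suppose that $A=N^{o(1)}$ and*
$$\gamma<\frac P{P+1}\Big(\frac1\kappa-\alpha\lambda\Big).$$
*With probability tending to one, uniformly over $\mathcal S$, every interpolant satisfies $\ell_{N^{-\gamma}}(g)\le N^{-c}$. So does the estimator of Theorem 1, for suitable $\eta$ and $\beta$.*

*(b) Suppose that $D\ge2$, $d\ge2\lfloor D\rfloor+4$ and*
$$\gamma>\frac s{D-1}-\alpha\lambda.$$
*Let $B$ (and each $B_l$) be a sufficiently large constant, which may depend on $\alpha$ and $\gamma$. Let $A\ge C\log N$; if $D\ge3$, then $A\ge C$ suffices. For all large $N$, every estimator satisfies*
$$\sup_{(f,x_0)\in\mathcal S}\mathbb E\,\ell_{cN^{-\gamma}}(\hat f)\ge c.$$

For $P=\infty$ the two exponents coincide, which gives the error law in the abstract. Taking $\gamma=0$ in (b) shows that beyond $h^\star$ a constant error remains for a constant fraction of the time. Equivalently, learning from steps of length $h$ requires, and is possible with, about $\exp(\lambda h(D-1)/s)$ samples.

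If $s\le D-1$, then $1/\kappa=s/(D-1)$ for every $P$. In that case $h^\star$ is also the threshold for the ordinary $C^s$ class.

### 3.3 Fixed Step Sizes

**Theorem 3 (States versus velocities).** *Let $h$ and $A$ be fixed, $P<\infty$ and $s\ge D-1$. Put $\gamma_0=(m/s+1/P)^{-1}$.*

*(a) With probability tending to one, uniformly over $\mathcal S$, every interpolant satisfies $\ell_\varepsilon(g)\le C/\log N$ for $\varepsilon=N^{-\gamma_0}\log^CN$.*

*(b) Let $d\ge2\lfloor D\rfloor+4$, and let $A,B,N$ be large enough. Every estimator satisfies $\sup_{\mathcal S}\mathbb E\,\ell_{cN^{-\gamma_0}}(\hat f)\ge c$, even if it is also given all the velocities $f(x_n)$.*

For $P=s$ we get $\gamma_0=s/D$. The size of the steps does not affect the exponent.

### 3.4 Ergodic Systems and GP Models

Theorem 1 tolerates unexplained steps. This lets us replace the uniform conditions (1) by almost-everywhere ones.

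**Corollary 1 (Ergodic systems).** *Let $f\in\mathcal F$. Let $\mu$ be an ergodic invariant probability measure on $\{|x|\le B\}$ that is not a point mass. Suppose that its top Lyapunov exponent is at most $\lambda$ and that*
$$\limsup_{\rho\to0}\frac{\log\mu(\mathrm{Ball}(x,\rho))}{\log\rho}\le D\quad\text{for $\mu$-almost every }x.$$
*If $h=\alpha\log N$ with $\alpha\lambda\kappa<1$, there is an estimator, depending only on the parameters, such that $\int|\hat f-f|\,d\mu\to0$ in probability for $\mu$-almost every $x_0$.*

For the squared-exponential (ARD) kernel used by Ensinger et al., the steps may even grow polynomially.

**Corollary 2 (ARD kernels).** *Let the components of $f$ have norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a fixed ARD kernel, and let the trajectory stay in $\{|x|\le B\}$. Let $0<\omega<1/(d+1)$ and $h=o(N^\omega)$. With probability tending to one, every $g$ with the same two properties whose trajectory passes through the data satisfies*
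$$\ell_\varepsilon(g)\le CN^{\omega(d+1)-1},\qquad\varepsilon=\exp(-N^\omega/2).$$

**Posterior samples.** Take any prior on $(f,x_0)$ that is independent of the times and gives $\mathcal S$ probability at least $1-\delta$. A draw from the exact posterior passes through the data, and its marginal law is the prior. Hence, with probability at least $1-2\delta$, the truth lies in $\mathcal S$ and the draw is an interpolant. The upper bounds above then apply to it.

## 4 Related Work

The closest work is Ensinger et al. (2024), from which we take the sampling scheme and the idea that varying steps reveal the continuous-time field. Like the multistep analysis of Keller and Du (2021), their bound relies on small steps.

Schötz (2024) gives minimax-optimal rates for noisy ODE data with shrinking steps. Yi, Balakrishnan and Mena (2026) treat noiseless trajectories of time-dependent fields on regular grids, where the optimal rate contains a grid term. Pan and Bölcskei (2026) study identifiability and metric entropy for classes of ODEs.

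Zeng et al. (2022) prove a sampling theorem for regular grids. They assume that the time-$h$ map is known exactly and express the critical period through the Koopman spectrum. That random sampling prevents aliasing goes back to Shapiro and Silverman (1960) for stationary signals. Duffie and Glynn (2004) use random times for parametric Markov models. We know of no earlier threshold for nonparametric learning of a vector field from growing steps.

Expressions of the form $e^{\lambda T}N^{-s/D}$ appear in the forecasting heuristics of Farmer and Sidorowich (1987) and Casdagli (1989). Those describe prediction over a horizon $T$. Our problem runs in the opposite direction, from long steps back to the instantaneous field.

Several of our tools are classical. We use piecewise polynomial coding (Kolmogorov and Tikhomirov 1959), a sparse-grid allocation of resolution (Smolyak 1963), the union bound for consistent hypotheses (Blumer et al. 1987), and tempered constants (Pesin 1977).

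## 5 Conclusion and Future Work

With irregular steps, a vector field can be learned from samples that are many Lyapunov times apart. The limit is set by smoothness, dimension and expansion, and it grows logarithmically with the amount of data.

Three questions remain open. First, for finite $P$ and $s>D-1$ we only place $\lambda h^\star/\log N$ between $1/\kappa\ge(s+1)/D$ and $s/(D-1)$. Second, our results are statistical, and we give no efficient algorithm for finding an interpolant. Third, Theorem 1 allows residuals of size $\eta$, but observation noise of fixed variance is not covered.

## Appendix A: Mathematical Details

We collect three tools, assuming $P<\infty$. For $g\in\mathcal F$ and $|u|\le2$, the spatial derivatives of $\Phi^g_u$ of orders $1,\dots,s$ are bounded by $C$, by Gronwall's inequality. We use this without further mention.

**Lemma 1 (Smallness on half an interval).** *Let $I$ be an interval of length between $\delta/2$ and $\delta$. Let $e\in C^{P+1}(I,\mathbb R^d)$ with $|e^{(P+1)}|\le2B$. If $|e|\le K\delta^{P+1}$ on at least half of $I$ in measure, then on all of $I$*
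$$|e|\le C(K+1)\delta^{P+1},\qquad|\dot e|\le C(K+1)\delta^P.$$

*Proof.* The Taylor polynomial of degree $P$ approximates $e$ within $C\delta^{P+1}$, and its derivative approximates $\dot e$ within $C\delta^P$. By the inequalities of Remez and Markov (Borwein and Erdélyi 1995), a polynomial of degree at most $P$ that is bounded by $1$ on half of $[0,1]$ is bounded on $[0,1]$, together with its derivative, by a constant depending only on $P$. Rescale and apply this to each coordinate. ∎

**Lemma 2 (Sampling times).** *Extend the steps to an infinite sequence, and fix an integer $\nu>2+2/b$. Given $t_0,\dots,t_n$, the variable $t_{n+\nu}-t_n$ has density at least $c/h$ on $[(\nu+1)h,(\nu+2+2b)h]$. The intensity of the point process $\{t_n:n\ge1\}$ is at most $C/h$ everywhere and at least $c/h$ on $[(\nu+1)h,\infty)$.*

*Proof.* The density of $(t_{n+\nu}-t_n)/h$ is continuous and positive on $(\nu,(1+b)\nu)$, which proves the first claim. The stated intervals, translated by $t_0,t_1,\dots$, cover $[(\nu+1)h,\infty)$. Summing over $n$ therefore gives the lower intensity bound.

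The density of $t_{n+1}$ at $t$ is $\mathbb P(t-(1+b)h\le t_n\le t-h)/(bh)$. An interval of length $bh$ contains at most $b+1$ sampling times, which gives the upper bound. ∎

**Lemma 3 (Entropy of flows).** *For $\eta\le c$, the models can be partitioned into at most $\exp(CA\eta^{-\kappa}\log^{2+\kappa}(1/\eta))$ cells with the following property. Each cell has a set $W$ that contains the $\eta^{2/3}$-neighborhood of the section of each member, and any two members $(g,Z),(g',Z')$ satisfy*
$$|\Phi^g_u(z)-\Phi^{g'}_u(z)|\le C\eta\qquad(z\in W,\ |u|\le2).\tag{5}$$

*Proof.* Put $\eta_1=\eta/\log(1/\eta)$. Let $J$ be minimal with $2^{-J}\le\eta^{1/(P+1)}$, and put $\rho_j=(2^j\eta_1)^{1/s}$ for $0\le j\le J$. Since $s\ge2$, we have $\eta^{2/3}\le\rho_j\le1$ for small $\eta$.

Let $\mathcal Q_j$ be the set of cubes of the grid $\rho_j\mathbb Z^d$ that meet the $\eta^{2/3}$-neighborhood of $Z$. It has at most $CA\rho_j^{-m}$ elements. Put $W=\bigcap_j\bigcup\mathcal Q_j$.

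For a dyadic interval $I=[u,u']\subset[-2,2]$ of length $2^{-j}$, consider the increment
$$G_I=\Phi^g_{u'}-\Phi^g_u=\int_Ig\circ\Phi^g_v\,dv.$$
Its derivatives of orders $0,\dots,s$ are bounded by $C2^{-j}$.

We record the sets $\mathcal Q_j$. For each such $I$ and each cube in $\mathcal Q_j$, we also record the Taylor coefficients of $G_I$ of degree less than $s$ at the center of the cube, rounded to multiples of $\eta_1$. The record determines $G_I$ on $W$ up to $C(2^{-j}\rho_j^s+\eta_1)\le C\eta_1$.

Each entry takes at most $\eta^{-C}$ values. The number of entries is at most
$$CA\sum_{j\le J}2^j\rho_j^{-m}=CA\eta_1^{-m/s}\sum_{j\le J}2^{j(1-m/s)}\le CA\eta^{-\kappa}\log^{1+\kappa}(1/\eta).$$
Grouping models with equal records gives the claimed number of cells.

Every $u\in2^{-J}\mathbb Z\cap[-2,2]$ is joined to $0$ by at most $J+2$ of the dyadic intervals. Since $(J+2)\eta_1\le C\eta$, inequality (5) holds at these nodes. Lagrange interpolation at $P+1$ consecutive nodes extends it to all $u$, with remainder $C2^{-J(P+1)}\le C\eta$. ∎

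## Appendix B: Proofs

### B.1 Upper Bounds

Choose a representative field $\bar g$ in each cell of Lemma 3, and put $V=\Phi^{\bar g}_{[0,1]}(W)$. We first show that the representative inherits the fit of every member.

**Lemma 4 (Transfer).** *Assume (3), and let $(g,Z)$ belong to the cell.*

*(i) For all $x$, we have $|g(x)-\bar g(x)|\le C(\eta^{P/(P+1)}+\operatorname{dist}(x,V))$.*

*(ii) If $(g,Z)$ explains the short step $n$, then*
$$|\Phi^{\bar g}_{h_n}(x_n)-x_{n+1}|\le C_1\zeta,\qquad\operatorname{dist}(x_{n+1},V)\le C_1\zeta.\tag{6}$$

*Proof.* (i) For $z\in W$, apply Lemma 1 with $\delta=\eta^{1/(P+1)}$ to the difference in (5). This gives $|g(\Phi^g_uz)-\bar g(\Phi^{\bar g}_uz)|\le C\delta^P$. The claim follows from (5), since both fields are Lipschitz.

(ii) Let $X$ be the explaining arc. Write a point on it as $x=\Phi^g_u(z)$ with $z\in Z$ and $u\in[0,1]$. By (5), $x$ lies within $C\eta$ of $V$, which gives the second inequality.

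If $|x'-x|\le c\eta^{2/3}$, then $z'=\Phi^g_{-u}(x')$ lies in $W$. For $v\in[0,1]$, two applications of (5) give
$$\Phi^g_v(x')=\Phi^{\bar g}_{u+v}(z')+O(\eta)=\Phi^{\bar g}_v(x')+O(\eta).$$
Both maps have bounded second derivatives. Comparing difference quotients at scale $c\eta^{2/3}$ yields $|D\Phi^g_v(x)-D\Phi^{\bar g}_v(x)|\le C\eta^{1/3}$.

Divide $[0,h_n]$ into $\lceil h_n\rceil\le C(1+h)$ pieces of equal length $v\le1$. Put $e_j=\Phi^{\bar g}_{jv}(x_n)-X(jv)$. Then $|e_0|\le\eta$ and
$$e_{j+1}=D\Phi^g_v(X(jv))\,e_j+O(\eta+\eta^{1/3}|e_j|+|e_j|^2).$$
By variation of constants and (1), the numbers $E_j=e^{-\lambda jv}|e_j|$ satisfy
$$E_j\le A\eta+CA\sum_{i<j}\big(\eta+(\eta^{1/3}+|e_i|)E_i\big).$$
Suppose that $E_i\le C'A(1+h)\eta$ for all $i<j$. Then $|e_i|\le C'\zeta$. If $C'$ is chosen large, and then $c$ in (3) small, the display gives the same bound for $E_j$. By induction $|e_j|\le C'\zeta$ throughout, which proves the first inequality. ∎

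**Proof of Theorem 1.** Fix a cell. Let $F_n=1$ if step $n$ is short and (6) fails, and $F_n=0$ otherwise. By Lemma 4, every member of the cell satisfies $\sum_nF_n\le U(g,Z)$.

Put $\delta=\zeta^{1/(P+1)}$. For a large constant $C_2$, define the deterministic set of bad times
$$\mathcal B=\{t\ge0:\ |(\bar g-f)(x(t))|>C_2\delta^P\ \text{ or }\ \operatorname{dist}(x(t),V)>C_1\zeta\}.$$
Outside $\mathcal B$, Lemma 4(i) gives $|(g-f)(x(t))|\le C\delta^P$ for every member. It therefore suffices to bound the measure of $\mathcal B\cap[0,t_N]$.

*Step 1: a random step detects bad times.* Condition on $t_0,\dots,t_n$, and put
$$e(u)=\Phi^{\bar g}_u(x_n)-x(t_n+u),\qquad h\le u\le(1+\beta)h.$$
Both terms are solutions of fields in $\mathcal F$, so $|e^{(P+1)}|\le2B$, however large $h$ is.

By (3) we have $\delta\le\min(1,\beta h)$. Partition the range of $u$ into intervals of length between $\delta/2$ and $\delta$. If $|e|\le C_1\zeta$ on at least half of such an interval, then Lemma 1 gives, on the whole interval,
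$$|(\bar g-f)(x(t_n+u))|\le|\dot e(u)|+B|e(u)|\le C_2\delta^P.$$
Thus the bad times of the first kind in this range have measure at most $2\operatorname{Leb}\{u:|e(u)|>C_1\zeta\}$. A step ending at a bad time of the second kind violates (6) directly. Hence
$$\mathbb P(F_n=1\mid t_0,\dots,t_n)\ge\frac1{3bh}\int_h^{(1+\beta)h}\mathbf 1_{\mathcal B}(t_n+u)\,du.\tag{7}$$

*Step 2: reaching all times.* Put $p_n=\mathbb P(F_{n+\nu}=1\mid t_0,\dots,t_n)$ and
$$J_n=t_n+[(\nu+2+b)h,\ (\nu+3+2b)h].$$
If $t\in J_n$ and $h\le u\le(1+\beta)h$, then $t-u-t_n$ lies in the interval of Lemma 2. Averaging (7), for step $n+\nu$, therefore gives
$$p_n\ge\frac ch\operatorname{Leb}(\mathcal B\cap J_n).$$
The intervals $J_n$ have length $(1+b)h$, so consecutive ones meet. Those with $n<N-\nu$ cover $[0,t_N]$ apart from a set of measure at most $Ch$. Since $t_N\ge Nh$,
$$\frac{\operatorname{Leb}(\mathcal B\cap[0,t_N])}{t_N}\le\frac CN\Big(1+\sum_{n<N-\nu}p_n\Big).\tag{8}$$

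*Step 3: a union bound.* The variable $F_{n+\nu}$ is determined by $t_0,\dots,t_{n+\nu+1}$, and
$$\mathbb E[e^{-F_{n+\nu}}\mid t_0,\dots,t_n]\le e^{-p_n/2}.$$
So $\exp\sum(p_n/2-F_{n+\nu})$ has expectation at most one when the sum runs over a residue class modulo $\nu+1$. Apply Markov's inequality to every residue class and every cell. With probability at least $1-e^{-\xi}$, all cells satisfy
$$\sum_{n<N-\nu}p_n\le2\sum_{n<N}F_n+2(\nu+1)\big(\log\#\{\text{cells}\}+\log(\nu+1)+\xi\big).$$
Together with (8) and Lemma 3, this proves (4).

Finally, each $F_n$ is a measurable function of the data. Let $\hat f$ be the representative of the first cell that minimizes $\sum_nF_n$. The same inequalities prove the claim about $\hat f$. ∎

**Proof of Theorem 2(a).** If $P=\infty$, replace it by a finite value for which the strict inequality still holds. Choose $\theta<1/\kappa$ and $\beta\in(0,b]$ with
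$$\gamma<\frac P{P+1}\big(\theta-(1+\beta)\alpha\lambda\big).$$
For $\eta=N^{-\theta}$ we have $\zeta=N^{-\theta+(1+\beta)\alpha\lambda+o(1)}$, so (3) holds for large $N$. Every interpolant, including $f$, has $U=0$ with its own section. Apply Theorem 1 with $\xi=\log N$. ∎

**Proof of Theorem 3(a).** Take $\beta=b$, $\eta=(N^{-1}\log^{3+\kappa}N)^{1/\kappa}$ and $\xi=\log N$. Here constants may depend on the fixed $h$ and $A$, so $\zeta\le C\eta$. For $s\ge m$, formula (2) gives $P/((P+1)\kappa)=\gamma_0$. The claim follows from (4). ∎

### B.2 Lower Bounds

Both lower bounds use an autonomous system that counts its own periods and applies a prescribed forcing in each of them.

Let $k=\lfloor D\rfloor$, so that $k>m$. For an integer $Q\ge2$, put $q=Q^k$ and
$$\mathbf c(\theta)=\big(e^{2\pi\mathrm i\theta/Q^l}\big)_{l=1}^k\in\mathbb C^k.$$
If $j$ is an integer not divisible by $q$, then $|\mathbf c(\theta+j)-\mathbf c(\theta)|\ge4/Q$. To see this, use the first coordinate $l$ with $Q^l\nmid j$.

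Fix a smooth radial function $\Psi$ on $\mathbb C^k$ that equals $1$ near $0$ and is supported in the unit ball. Let $L$ be a positive integer. Let $R>0$ and $a\in\mathbb C$ be smooth $L$-periodic functions, and let $u_0,\dots,u_{q-1}\in C_c^\infty((0,L),\mathbb C)$.

For a state $(w,z,y)\in\mathbb C\times\mathbb C^k\times\mathbb C$ with $w\ne0$, define $t\in[0,L)$ by $w=|w|e^{2\pi\mathrm it/L}$. Consider the autonomous field
$$
\begin{aligned}
\dot w&=\frac{2\pi\mathrm i}Lw,\qquad\dot z_l=\Big(\frac{R'(t)}{R(t)}+\frac{2\pi\mathrm i}{LQ^l}\Big)z_l,\\
\dot y&=a(t)y+\sum_{j=0}^{q-1}u_j(t)\,\Psi\Big(Q\Big(\frac z{R(t)}-\mathbf c(j+t/L)\Big)\Big).
\end{aligned}\tag{9}
$$
The bumps have disjoint supports. Starting from $x_0=(1,R(0)\mathbf c(0),0)$, the solution at time $jL+t$ satisfies
$$z=R(t)\,\mathbf c(j+t/L),\qquad\dot y=a(t)y+u_{j\bmod q}(t).$$

We multiply (9) by a fixed smooth cutoff $\vartheta$. It has compact support in $\{w\neq0\}$ and equals $1$ near $\{|w|=1,\ |z_l|\le1,\ |y|\le1\}$. If $d>2k+4$, the remaining coordinates start at zero and do not move.

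**Lemma 5 (The clock).** *Assume the following, with bounds independent of $N$.*

1. *$R\le1$, and $|y|\le1$ along the trajectory.*
2. *As functions of $t/L$, both $R'/R$ and $a$ have bounded derivatives of every order, including order zero. Moreover, $R'/R\le\lambda$ and $\operatorname{Re}a\le\lambda$.*
3. *The $u_j$ have bounded derivatives up to order $P$.*
4. *$R$ is locally constant near the support of each $u_j$, and $|u_j^{(i)}|\le CL^{-i}(R/Q)^{s-i}$ for $0\le i\le s$.*

*Then the field belongs to $\mathcal F$ with bounds independent of $N$, and $|D\Phi_u|\le Ce^{\lambda u}$ along the trajectory.*

*Proof.* Where $u_j\ne0$, a derivative of order $i'$ of its bump in the variables $(t/L,z)$ is bounded by $C(Q/R)^{i'}$. By condition 4, the derivative of order $i$ of $u_j$ in $t/L$ is bounded by $C(R/Q)^{s-i}$. Leibniz's rule and condition 2 give the $C^s$ bound.

Along *every* solution of (9), the vectors $z/R(t)$ and $\mathbf c(j+t/L)$ undergo the same rotation. Since $\Psi$ is radial, each bump is constant during each period. All coordinates thus solve linear equations whose coefficients and forcing have bounded time derivatives up to order $P$. On the support of $\vartheta$, their derivatives up to order $P+1$ are bounded. The cutoff replaces a solution $X$ by $X(\tau(t))$ with $\dot\tau=\vartheta(X(\tau))$, which preserves such bounds.

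On the chosen trajectory the bumps are locally constant in $z$. The only off-diagonal blocks of the Jacobian are therefore the derivatives of $\dot z$ and $\dot y$ with respect to $w$, which are bounded. The $w$-block is a rotation, and the other blocks expand at rate at most $\lambda$. Variation of constants gives
$$|D\Phi_u|\le Ce^{\lambda u}+C\int_0^ue^{\lambda(u-v)}\,dv\le Ce^{\lambda u}.\qquad∎$$

**Proof of Theorem 2(b).** We may assume $\gamma\le s/m$, because lowering $\gamma$ strengthens the claim.

*Step 1: the schedule.* Put $\Lambda=\lceil\log N\rceil$ and $Q=\lceil e^{\Lambda/k}\rceil$, so that $N\le q\le CN$. For a small $\epsilon>0$, set
$$p_0=-\frac1m-\epsilon,\qquad p_1=p_0+\frac1k<0,\qquad v_1=sp_0,\qquad v_0=s\Big(p_0-\frac1k\Big).$$
We choose smooth $K$-periodic functions $p,v,\chi$ of a variable $\tau$, independently of $N$. They start at the values $p_1,v_1,0$ and run through the stages below. Each change is monotone and takes place in the interior of its stage.

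| Stage | Duration | Change |
|---|---|---|
| 1 | $\epsilon$ | $\chi$ rises to $1$ |
| 2 | $\epsilon$ | $p$ falls to $p_0$ |
| 3 | $(-\gamma-v_1)/\lambda+\epsilon$ | $v$ rises to $-\gamma$ with slope at most $\lambda$ |
| 4 | $\epsilon$ | none |
| 5 | $\epsilon$ | $v$ falls to $v_0$ |
| 6 | $\epsilon$ | $\chi$ falls to $0$ |
| 7 | until $\tau=K$ | $p,v$ return to $p_1,v_1$ with slopes at most $\lambda$ |

Stages 1–6 have total duration $\tau_*=(s/m-\gamma)/\lambda+O(\epsilon)$. By hypothesis, we can fix $\epsilon$ so that $\tau_*<\alpha$. Let $K\ge(1+b)\alpha$ be an integer that leaves enough time for stage 7.

Put $L=K\Lambda$ and $\tau=t/\Lambda$. Given a sign $\sigma=\pm1$ and phases $\varphi_0,\dots,\varphi_{q-1}$, use (9) with
$$R=e^{\Lambda p(\tau)},\qquad a=v'(\tau)+\mathrm i\sigma,\qquad u_j=\Lambda^{-1}\chi'(\tau)\,e^{\Lambda v(\tau)}e^{\mathrm i(\varphi_j+\sigma t)}.$$
The trajectory has period $Lq$, and
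$$y(jL+t)=\chi(\tau)\,e^{\Lambda v(\tau)}e^{\mathrm i(\varphi_j+\sigma t)}.\tag{10}$$

The forcing acts only in stages 1 and 6. There $p$ and $v$ are constant, and $e^{\Lambda v}\le C(R/Q)^s$. So each derivative of $u_j$ is $O((R/Q)^s)$. Since $LR/Q\le1$ for large $N$, all conditions of Lemma 5 hold.

*Step 2: the dimension.* Let $Z$ be the set of states at integer times. The trajectory lies in $\Phi_{[0,1]}(Z)$. Put $r=e^{\Lambda p_0}$. For large $N$,
$$\#Z\le Lq\le r^{-m},$$
which gives the covering bound for $\rho\le r$. Now let $r\le\rho\le1$.

In stages 3–6 we have $|z|\le Cr$. The pair $(w,|y|)$ lies on a curve of bounded length and takes at most $L$ values on $Z$. Allowing any phase of $y$, we cover these points by $C\min(L,1/\rho)/\rho$ balls. This is at most $CL\rho^{-m}$ for $m\ge1$, and at most $C\rho^{-m}$ for $m\ge2$.

In the other stages, $|y|\le r$ and $R\le Qr$. If $\rho\ge Qr$, then $C/\rho$ balls suffice. Otherwise we cover one $k$-torus for each value of $w$, using
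$$CL(Qr/\rho)^k=CLq(r/\rho)^k\le CLq(r/\rho)^m\le C\rho^{-m}$$
balls. Hence all these systems belong to $\mathcal S$.

*Step 3: the sign cannot be learned.* Draw $\sigma$ and the phases uniformly, independently of each other and of the times. We have $t_N\le(1+b)Nh\le Lq$. During $[0,Lq]$, the phase $\varphi_j$ affects the state only in the window
$$I_j=jL+[0,\Lambda\tau_*].$$
For some $c'\in(0,1)$ and all large $N$, each window is shorter than $(1-c')h$. It therefore contains at most one sample.

Fix a time $T\le Nh$ in stage 4 of a window with $jL\ge(\nu+2)h$. The interval $(jL-c'h,jL)$ contains at most one sampling time, and by Lemma 2 it contains one with probability at least $c$. In that case $I_j$ contains none.

Condition on sampling times that miss $I_j$. Each nonzero $y$-component among $x_0,\dots,x_N,x(T)$ then carries its own independent uniform phase. By (10), the joint law of these states does not depend on $\sigma$. In particular, $\sigma$ is independent of the pair $(\hat f(x(T)),y(T))$.

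The $y$-component of $f(x(T))$ is $\mathrm i\sigma y(T)$, and $|y(T)|=e^{-\gamma\Lambda}$. So with conditional probability at least $1/2$,
$$|\hat f(x(T))-f(x(T))|\ge e^{-\gamma\Lambda}\ge e^{-\gamma}N^{-\gamma}.$$
The admissible times $T$ have measure at least $cNh$, and $Nh\le t_N\le(1+b)Nh$. By Fubini's theorem, the average of $\mathbb E\,\ell_{cN^{-\gamma}}(\hat f)$ over the random system is at least $c$. So is its supremum. ∎

**Interpretation.** A $C^s$ field can write a fresh phase of amplitude about $N^{-s/(D-1)}$ in each of $N$ passes through a $D$-dimensional set. The dynamics amplifies it by almost $e^{\lambda h}$, rotates it, and erases it before it can be observed twice. One observation of a uniform phase says nothing about the direction of rotation.

**Proof of Theorem 3(b).** Use (9) with $L=1$, $a=0$ and the constant radius $R=Qr\le1$, where now $r=q^{-1/m}$. Put $M=\lceil r^{-s/P}\rceil$ and $\delta=1/M$. Choose $Q$ minimal with $qM\ge2(N+1)$. Then
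$$\delta^P\asymp r^s\asymp N^{-\gamma_0},\qquad\delta\ge cr,\qquad q=o(N).$$

Let $\chi\in C_c^\infty((0,1),[0,1])$ equal $1$ on $[1/3,2/3]$. For independent uniform signs $\sigma_i$ and phases $\varphi_i$, prescribe
$$y(t)=\delta^{P+1}\sum_{i=0}^{qM-1}\chi(t/\delta-i)\,e^{\mathrm i(\varphi_i+\sigma_it/\delta)},\qquad0\le t\le q,$$
by taking $u_j(t)=\dot y(j+t)$. We have $|u_j^{(l)}|\le C\delta^{P-l}$, which is bounded for $l\le P$ and at most $Cr^{s-l}$ for $l\le s$. So Lemma 5 applies.

At integer times, $w=1$ and $y=0$. These $q$ states are covered by $\min\{q,C(1+Qr/\rho)^k\}\le C\rho^{-m}$ balls of radius $\rho$. Hence the systems belong to $\mathcal S$.

Condition on the sampling times. At least half of the $qM$ slots $(i\delta,(i+1)\delta)$ contain no sample modulo $q$. Let $T$ lie in the middle third of such a slot, modulo $q$. Then $\sigma_i$ is independent of the states $x_n$, the velocities $f(x_n)$ and $x(T)$, taken together. The $y$-component of $f(x(T))$ is $\mathrm i\sigma_iy(T)/\delta$, which has modulus $\delta^P$. So the error at $x(T)$ is at least $\delta^P$ with probability at least $1/2$. Since $q=o(N)$, such times fill a constant fraction of $[0,t_N]$. Fubini's theorem finishes the proof. ∎

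### B.3 Ergodic Systems and ARD Kernels

**Proof of Corollary 1.** Increase $\lambda$ and $D$ slightly, and make $P$ finite if necessary, keeping $\alpha\lambda\kappa<1$. Write $\Phi=\Phi^f$ and
$$\Gamma(x)=\max\Big\{\frac1{|f(x)|},\ \sup_{t\ge0}e^{-\lambda t}|D\Phi_t(x)|,\ \sup_{0<\rho\le1}\frac{\rho^D}{\mu(\mathrm{Ball}(x,\rho))}\Big\}.$$
By the hypotheses, $\Gamma$ is finite almost everywhere. The flow preserves $\mu$ and is bi-Lipschitz for bounded times, so $\Gamma(\Phi_ux)\le C\Gamma(x)$ for $|u|\le1$.

*Step 1: $\Gamma$ grows slowly along trajectories.* Apply Birkhoff's theorem to the bounded function $\log\Gamma\circ\Phi_1-\log\Gamma$. It shows that $t^{-1}\log\Gamma(\Phi_tx)$ converges almost everywhere, and Poincaré recurrence forces the limit to be zero. Hence, for any $\epsilon>0$, the sets
$$G_K=\{x:\Gamma(\Phi_tx)\le Ke^{\epsilon t}\text{ for all }t\ge0\},\qquad K\in\mathbb N,$$
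satisfy $\mu(G_K)\to1$. Put $M=N^{2\epsilon(1+b)\alpha}$ and $\Omega=\{\Gamma\le M\}$. For fixed $K$ and large $N$, every step that starts in $G_K$ stays in $\Omega$.

*Step 2: a section for $\Omega$.* Choose a constant $\tau\in(0,1]$ such that $|f(\Phi_ux)-f(x)|\le|f(x)|/(2\sqrt d)$ for all $x$ and $|u|\le2\tau$. For each $x\in\Omega$, some coordinate $i$ of $\Phi_ux$ then moves monotonically, at speed at least $c/M$, for $|u|\le2\tau$. So for some $u\in[0,\tau]$, the $i$-th coordinate of $z=\Phi_{-u}x$ lies in $(c\tau/M)\mathbb Z$.

Let $Z$ be the set of these points, so that $\Omega\subset\Phi_{[0,1]}(Z)$. Group them by $i$ and by the value of their $i$-th coordinate. There are at most $CM$ groups.

Let $z,z'$ belong to one group, let $v,v'\in[0,\tau]$, and put $\Delta=|\Phi_vz-\Phi_{v'}z'|$. Then $|\Phi_{v-v'}z-z'|\le C\Delta$. The $i$-th coordinate gives $|v-v'|\le CM\Delta$, and hence $|z-z'|\le CM\Delta$.

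Now let $z$ range over a $\rho$-separated subset of the group, and $v$ over $\rho\mathbb Z\cap[0,\tau]$. The balls of radius $c\rho/M$ around the points $\Phi_vz$ are disjoint, and each has measure at least $c(\rho/M)^D/M$. The subset therefore has at most $CM^{D+1}\rho^{1-D}$ elements. So $Z$ is a section with $A=CM^{D+2}=N^{O(\epsilon)}$.

*Step 3: conclusion.* For fixed $K$ and large $N$, the model $(f,Z)$ explains every step that starts in $G_K$. By Lemma 2,
$$\mathbb E\,U(f,Z)\le1+\frac Ch\operatorname{Leb}\{t\le(1+b)Nh:x(t)\notin G_K\}.$$
By the ergodic theorem, almost every $x_0$ satisfies $\limsup\mathbb E\,U/N\le C(1-\mu(G_K))$ for all $K$. Thus $\mathbb E\,U=o(N)$.

Choose $\beta$ and $\theta$ with $(1+\beta)\alpha\lambda<\theta<1/\kappa$, and then choose $\epsilon$ small. Theorem 1 with $\eta=N^{-\theta}$ and $\xi=\log N$ gives $\ell_{N^{-c}}(\hat f)\to0$ in probability. The functions $|\hat f-f|$ are uniformly bounded and uniformly Lipschitz, so their time averages tend to zero in probability. For almost every $x_0$, the occupation measures converge to $\mu$ uniformly over such functions. This proves the claim. ∎

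**Proof of Corollary 2.** The RKHS ball has uniformly bounded derivatives of every order. It thus lies in $\mathcal F$ with $s=P=2$ and a larger bound. Take $Z=\{|x|\le B\}$, $D=d+1$, a constant $A$, and a common Lipschitz constant as $\lambda$. Every arc that stays in $Z$ is then regular.

On a fixed cube, the unit ball of a squared-exponential RKHS has an $\eta$-net in the supremum norm of logarithmic size at most $C\log^{d+1}(1/\eta)$ (van der Vaart and van Zanten 2009, Lemma 4.5, after rescaling the axes). Let $W$ be the unit neighborhood of $Z$, and take a cube that contains every point reachable from $W$ in time $|u|\le2$. By Gronwall's inequality, the net yields cells that satisfy (5).

The proof of Theorem 1 applies unchanged with these cells, and the entropy term in (4) becomes $C\log^{d+1}(1/\eta)$. Take $\eta=\exp(-N^\omega)$ and $\xi=\log N$. Then $\zeta=\exp(-(1-o(1))N^\omega)$, so (3) holds and $C\zeta^{2/3}\le\exp(-N^\omega/2)$ for large $N$. Since $U=0$, the claim follows. ∎
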